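# Minimax Rates for Profiled Transfer Learning under a Communication Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profiled transfer learning (PTL) estimates a $p$-dimensional regression vector that is close to a linear combination of $K$ source vectors, each $s$-sparse. It sees the sources only through their fitted models, and pays $\sum_k s\log p/n_k$ for their errors. We determine how far this term can be improved when the sources may send $T$ bits in total, with arbitrary interaction. We assume isotropic Gaussian designs, polynomial sparsity and polynomially bounded sample sizes, in the regime where PTL is consistent. For $Ks\log p\lesssim T\le p^{1-c}$, we find the minimax rate and show that one round of fitted models attains it. The PTL source term is optimal in this range if $\sum_k 1/n_k\le 1/n$, where $n$ is the target sample size. If every source has at least $n\log p$ observations, we find the whole rate curve, including logarithmic factors, up to $p^{1-c}$ bits per effective source. For large budgets the source term decays like $T^{-1/2}$. As a consequence, the minimax lower bound originally stated for PTL fails when $K$ diverges.

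**KEYWORDS:** Approximate-Linear Assumption; Communication Constraint; Interactive Protocol; Minimax Lower Bound; Transfer Learning

## 1. INTRODUCTION

Transfer learning compensates for a small target sample by drawing on related source samples. Its guarantees depend on how the tasks are related. Li et al. (2022) require the useful source parameters to be near the target, and Chakraborty and Maity (2026) study the cost of adapting to unknown distances. Tripuraneni et al. (2021) place all parameters in one low-dimensional subspace. Lin et al. (2024) introduced the *approximate-linear* assumption
$$\beta=\sum_{k=1}^K w_k\beta^{(k)}+\delta ,$$
with unknown weights $w_k$ and a sparse residual $\delta$. Their PTL estimator uses the fitted source models as features. Its squared error contains the source term $\sum_k s\log p/n_k$, and they state a minimax lower bound containing $\sum_k s\log p/(n_k\vee n)$.

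An attraction of PTL is that a source need only release a sparse fitted model, which takes $O(s\log p)$ bits. Such a model omits small coefficients, and the omissions of different sources can add up in the target. This raises two questions. Could a better summary of similar length avoid the accumulation? If not, how much must the sources say before the rate improves?

Communication constraints have mostly been studied for machines that share a single sparse parameter. Lower bounds appear in Shamir (2014), Steinhardt and Duchi (2015), Braverman et al. (2016) and Acharya et al. (2022). Lee et al. (2017) average debiased estimators, while Amiraz et al. (2022) and Fonseca and Nadler (2023) recover a common support by voting. Ye and Fan (2026) aggregate distinct sparse vectors that their holders know exactly. These results do not settle our questions. Our sources have different and noisily observed parameters, the weights are unknown, and the receiver has data of its own.

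In this paper, we answer both questions for isotropic Gaussian designs, under the conditions in Section 3.1. Write $L=\log p$ and $S=\sum_k1/n_k$, so that the PTL source term is $sSL$. Let $T$ be the total number of bits sent by the sources. For $KsL\lesssim T\le p^{1-c}$, no interactive protocol improves on the rate obtainable from fitted models. When all $n_k\ge n$, the source term of that rate is
$$sL\min\{S,\sqrt{S/n}\}.$$
When all $n_k\ge nL$, we cover every budget $KsL\lesssim T\le K_*p^{1-c}$, where $K_*=S\min_kn_k$ is the effective number of sources. The minimax source term is then
$$
\min\left[\frac{sS}{L}\log^2\Big\{1+\Big(\frac{pL}{T}\Big)^{1/4}\Big\},\ \ s\sqrt{\frac{S}{nL}}\,\log^{3/2}\Big\{1+\Big(\frac{nSp}{T}\Big)^{1/3}\Big\}\right].
$$
Up to logarithms, this is $sS(1+nS+T/p)^{-1/2}$. For a common sparse mean, by comparison, the communication term decays like $T^{-1}$ (Braverman et al., 2016).

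Our procedure lets the sources vote for coordinates on which their omissions accumulate, and then debiases those coordinates only. Voting at a high threshold comes from Amiraz et al. (2022). Elimination in rounds follows Haupt et al. (2011) and Acharya et al. (2022). Our lower bound combines the hidden coordinate of Shamir (2014) with the random sparse priors used for linear functionals by Cai and Low (2004) and Collier et al. (2017). It uses the product structure of transcripts (Bar-Yossef et al., 2004) and a truncation in the spirit of Braverman et al. (2016) and Dagan and Shamir (2018).

Section 2 describes the model and the procedures. Section 3 gives the upper and lower bounds. Section 4 presents two examples, and Section 5 concludes. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\|\cdot\|_0$ for the support size. The vector $v_J$ is $v$ restricted to $J$, and $e_j$ is the $j$th basis vector. Let $[p]=\{1,\dots,p\}$ and $\lambda=(L/n)^{1/2}$. Fix $\kappa\in(0,1)$. The constants $c$ and $C$, and those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\kappa$.

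## 2. PROFILED TRANSFER LEARNING WITH A COMMUNICATION BUDGET

### 2.1. Target and Source Models

The target has $n$ observations from $Y=X^\top\beta+\varepsilon$. Source $k$ has $n_k$ observations from $Y=X^\top\beta^{(k)}+\varepsilon$. Let $B=(\beta^{(1)},\dots,\beta^{(K)})$. We use the parameter space of Lin et al. (2024), including their eigenvalue condition, with its constants fixed:
$$
\begin{aligned}
\Theta=\{(B,\beta):\ &\beta=Bw+\delta,\ \ \|w\|\le1,\ \ \max_k\|\beta^{(k)}\|_0\le s,\ \ \tfrac12I_K\preceq B^\top B\preceq 2I_K,\\
&B^\top\delta=0,\ \ \|\delta\|_0\le s_\delta,\ \ \|\delta\|_1\le h\}.
\end{aligned}
$$

In a *$T$-bit protocol*, the sources write at most $T$ bits in total on a public board. The target data and a random seed are visible to everyone at no cost. The next writer is determined by the public information, and the bit written may also depend on that writer's sample. The estimator is a function of the final public information. Define the minimax error
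$$
\mathcal R(T)=\inf\Big\{r:\ \text{some $T$-bit protocol has }\sup_\Theta P(\|\hat\beta-\beta\|^2>r)\le 1/4\Big\}.
$$

### 2.2. Transfer from Fitted Models and Screened Transfer

Split each source sample into four parts of size $N_k=\lfloor n_k/4\rfloor$, and the target sample into parts of size $N_0=\lfloor n/4\rfloor$. From now on, $X$ and $Y$ denote the design matrix and response vector of the indicated part. Real numbers are posted with $O(L)$ bits. Below, $A$ is a large constant and $c_1$ is a small one.

For a $p\times K$ matrix $M$, let $\mathrm{FIT}(M,m)$ be the least squares estimator on target part 3 over
$$\{Mv+d:\ v\in\mathbb R^K,\ \|d\|_0\le m\}.$$
Define
$$
H=\max_{\|w\|\le1}\sum_{k=1}^K\Big(1\wedge|w_k|\sqrt{n/n_k}\Big),\qquad m_\delta=s_\delta\wedge\lfloor h/\lambda\rfloor,\qquad m_H=\lfloor2sH\rfloor\,1\{H\ge1\}.
$$
We always have $H^2\le nS$, with equality if all $n_k\ge n$.

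> **Algorithm 1: Transfer from fitted models**
>
> *Step 1.* Source $k$ computes $X^\top Y/N_k$ on part 1. It sets to zero the entries of size at most $A(L/n_k)^{1/2}$ and posts the others. Call the posted vector $\hat\beta^{(k)}$, and let $\hat B$ have these columns.
>
> *Step 2.* Output $\mathrm{FIT}(\hat B,m_\delta+m_H)$.

The extra $m_H$ coordinates let the target repair errors made by the sources.

With a larger budget, the sources can locate those errors themselves. On each later part, source $k$ forms the residual $r=Y-X\hat\beta^{(k)}$. On part 2 it computes $Z_{jk}=x_j^\top r/\|r\|$, where $x_j$ is column $j$ of $X$. It also computes $X^\top r/N_k$ on parts 3 and 4, and we call these vectors $\check u^{(k)}$ and $\bar u^{(k)}$. Put
$$\tau=(\kappa L/2)^{1/2},\qquad Q=P(|N(0,1)|>\tau),\qquad \omega_k=1/(Sn_k).$$
Thus $\sum_k\omega_k=1$ and $\max_k\omega_k=1/K_*$.

The subroutine $\mathrm{SCREEN}(J,\mu)$ takes a set $J\subset[p]$ and an intensity $\mu>0$. Let $\psi_k=\mu\omega_k/Q$ and $\Delta=8(1+\sqrt\mu)$, and draw independent uniform variables $V_{jk}$ on $[0,1]$. The rounds are indexed by $i=1,2,4,\dots,i_*$, where $i_*$ is the power of two in $[L,2L)$. In round $i$, source $k$ reports each remaining $j\in J$ with $V_{jk}\le i\psi_k$ and $|Z_{jk}|>\tau$, unless it has reported $j$ before. A coordinate is then discarded if its cumulative number of reports is at most $i(\mu+\Delta)$. The subroutine returns the coordinates that are never discarded.

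> **Algorithm 2: Screened transfer, in a plain and a guided version**
>
> *Step 1.* Obtain $\hat B$ as in Algorithm 1.
>
> *Step 2.* Compute $\hat J_1=\mathrm{SCREEN}([p],\mu_1)$ with $\mu_1=c_1T/(pL)$.
>
> *Step 3.* In the plain version, set $\hat J_2=\emptyset$. In the guided version, do the following.
> - Source $k$ posts $\hat B^\top\bar u^{(k)}$. Let $\Gamma=\hat B^\top(\hat B+\bar U)$, where $\bar U$ has columns $\bar u^{(k)}$.
> - The target computes $\hat w=\Gamma^{-1}\hat B^\top X^\top Y/N_0$ on part 1, and $\zeta=X^\top(Y-X\hat B\hat w)/N_0$ on part 2.
> - It announces $J_0=\{j:|\zeta_j|>\eta\}$, where $\eta=A\{\log(nSp/T)/n\}^{1/2}$.
> - Compute $\hat J_2=\mathrm{SCREEN}(J_0,\mu_2)$ with $\mu_2=c_1nS/L$.
>
> *Step 4.* For $j\in\hat J=\hat J_1\cup\hat J_2$, each source posts $\check u^{(k)}_j$. Add these numbers to the corresponding entries of $\hat B$ to obtain $\tilde B$.
>
> *Step 5.* Output $\mathrm{FIT}(\tilde B,m_\delta)$.

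Either algorithm stops and outputs zero if the budget would be exceeded or a required inverse does not exist.

## 3. STATISTICAL PROPERTIES

### 3.1. Upper Bounds

We use the following conditions.

- **(C1) (Gaussian Design)** In all samples, the covariates are $N(0,I_p)$ and the errors are $N(0,1)$, all mutually independent.
- **(C2) (Divergence Rate)** We have $s\ge2$, $h\le1$, $Ks+s_\delta\le p^{1-\kappa}$ and $n\vee\max_kn_k\le p^{1/\kappa}$. Moreover, $sSL+\{K+(s_\delta+1)L\}/n\le c_0$. Here $c_0$ is sufficiently small and $p$ is sufficiently large, depending only on $\kappa$.
- **(C3) (Large Sources)** We have $\min_kn_k\ge nL$.

Condition (C1) is a special case of the designs in Lin et al. (2024), so our lower bounds also hold over their larger class. The smallness requirement in (C2) corresponds to their consistency condition. Condition (C3) is needed only for the full curve. All three conditions allow $n_k\ll p$.

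Define the target term
$$\rho=\frac Kn+\Big(s_\delta\lambda^2\wedge h\lambda\wedge h^2\Big),$$
and the source terms
$$
\phi_0=\frac{sL}{n}(H\wedge H^2),\qquad
\phi_1=\frac{sS}{L}\log^2\Big\{1+\Big(\frac{pL}T\Big)^{1/4}\Big\},\qquad
\phi_2=s\sqrt{\frac S{nL}}\log^{3/2}\Big\{1+\Big(\frac{nSp}T\Big)^{1/3}\Big\}.
$$
Let $C_0$ be a sufficiently large constant.

**Theorem 1.** *Assume (C1) and (C2). If $T\ge C_0KsL$, then Algorithm 1 gives $\mathcal R(T)\lesssim\phi_0+\rho$.*

**Theorem 2.** *Assume (C1)–(C3). If $C_0KsL\le T\le K_*p^{1-\kappa}$, then*
$$\mathcal R(T)\lesssim(\phi_1\wedge\phi_2)+\rho .$$
*The bound is attained by Algorithm 1 or by a version of Algorithm 2, chosen without looking at the data.*

Appendices B and C contain the proofs. Since $H^2\le nS$, the term $\phi_0$ never exceeds the PTL source term. The term $\phi_1$ is attained when the sources screen unaided. The term $\phi_2$ also uses the target data to decide where the sources should spend their bits.

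### 3.2. Minimax Lower Bound

Our main result shows that neither theorem can be improved.

**Theorem 3.** *Assume (C1) and (C2).*

*(i) If $T\le p^{1-\kappa/2}$, then $\mathcal R(T)\gtrsim\phi_0+\rho$.*

*(ii) If (C3) also holds and $1\le T\le K_*p^{1-\kappa}$, then $\mathcal R(T)\gtrsim(\phi_1\wedge\phi_2)+\rho$.*

The proof is in Appendix E. It places no restriction on the number of rounds, on computation, or on how the sources share the budget. Together with Theorems 1 and 2, it identifies the minimax rate in both ranges once $T\ge C_0KsL$. We single out three cases.

**Case 1 (short messages).** If $C_0KsL\le T\le p^{1-\kappa/2}$, then $\mathcal R(T)\asymp\phi_0+\rho$. For $n_k\equiv N$,
$$\phi_0=sL\min\Big\{\frac KN,\ \sqrt{\frac K{nN}},\ \frac Kn\Big\}.$$
For general sample sizes with $nS\le1$, we have $\phi_0=sSL$. The PTL source term is then unimprovable at these budgets.

**Case 2 (a small target).** Suppose that $nS\le1$, in the setting of Theorem 2. Then $\phi_1\lesssim\phi_2$, as checked in Appendix C, and $\mathcal R(T)\asymp\phi_1+\rho$. Within the permitted range of budgets, the source term falls from $sSL$ in Case 1 to $sS(\log L)^2/L$ at $T=p$, and to $sS/L$ at $T=pL$.

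**Case 3 (long messages).** Suppose that $T\ge p(L\vee nS)$, in the setting of Theorem 2. Then $\phi_1\asymp\phi_2$, and
$$\mathcal R(T)\asymp sS\sqrt{\frac p{TL}}+\rho .$$
The square root arises because the least favorable sources have different supports. As $T$ grows, each hidden coordinate is shared by a smaller random fraction of the sources, and the number of such coordinates grows.

## 4. TWO EXAMPLES

In both examples we take $h=s_\delta=0$ and $\kappa=1/10$, let $p\to\infty$, and ignore integer rounding.

**Example 1.** Let $K=s=L$ and $n_k=n=L^4$. The source term in Theorem 2 of Lin et al. (2024) equals $L^{-1}$. Here $H=L^{1/2}$, so Algorithm 1 has error of order at most $L^{-3/2}$. It uses nothing but fitted models.

**Example 2.** Let $K=p^{0.2}$, $s=p^{0.4}$, $n=p^{0.5}$ and $n_k=p^{0.7}$, so that $nS=1$. Their source term equals $p^{-0.1}L$. Our theorems give the following minimax orders.

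| Budget $T$ | $\mathcal R(T)$ |
|---|---|
| from $C_0p^{0.6}L$ to $p^{0.95}$ | $p^{-0.1}L$ |
| $p$ | $p^{-0.1}(\log L)^2/L$ |
| $pL$ | $p^{-0.1}/L$ |
| $p^{1.1}$ | $p^{-0.15}/\sqrt L$ |

Both examples satisfy the hypotheses of their theorem. Either one therefore proves the following.

**Corollary 1.** *The lower bound in Theorem 2 of Lin et al. (2024) does not hold with constants independent of $K$.*

The gap is in Step 1 of their Appendix G. Perturbing one source at a time can yield the largest of the $K$ summands, but it does not yield their sum. Their upper bound is unaffected, as are their optimality statements in cases where the source term is dominated by $\rho$.

## 5. CONCLUDING REMARKS

Under our conditions, fitted models are rate-optimal summaries until the total communication reaches $p^{1-o(1)}$. For large sources, we have also determined the return on further communication, up to $K_*p^{1-\kappa}$ bits.

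Several questions remain. First, our procedures use $s$, $s_\delta$ and $h$, and their last step is a best-subset regression when $m>0$. We make no claim of adaptivity or of polynomial running time. Second, the screening step relies on the known source covariance, and unknown covariances may change the curve. Lastly, our lower bounds cover one-round protocols, but we have not determined whether one round suffices at large budgets.

## REFERENCES

Acharya, J., Canonne, C. L., Sun, Z., and Tyagi, H. (2022), "The role of interactivity in structured estimation," arXiv:2203.06870.

Amiraz, C., Krauthgamer, R., and Nadler, B. (2022), "Distributed sparse normal means estimation with sublinear communication," *Information and Inference*; arXiv:2102.03060.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004), "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, 68.

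Bobkov, S. G. and Götze, F. (1999), "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *Journal of Functional Analysis*, 163.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016), "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*; arXiv:1506.07216.

Cai, T. T. and Low, M. G. (2004), "Minimax estimation of linear functionals over nonconvex parameter spaces," *Annals of Statistics*, 32.

Chakraborty, A. and Maity, S. (2026), "The statistical cost of adaptation in multi-source transfer learning," arXiv:2605.09471.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017), "Minimax estimation of linear and quadratic functionals on sparsity classes," *Annals of Statistics*, 45.

Dagan, Y. and Shamir, O. (2018), "Detecting correlations with little memory and communication," *COLT*.

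Fonseca, R. and Nadler, B. (2023), "Distributed sparse linear regression under communication constraints," arXiv:2301.04022.

Haupt, J., Castro, R. M., and Nowak, R. (2011), "Distilled sensing: adaptive sampling for sparse detection and estimation," *IEEE Transactions on Information Theory*, 57.

Lee, J. D., Liu, Q., Sun, Y., and Taylor, J. E. (2017), "Communication-efficient sparse regression," *Journal of Machine Learning Research*, 18.

Li, S., Cai, T. T., and Li, H. (2022), "Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality," *Journal of the Royal Statistical Society, Series B*, 84.

Lin, Z., Zhao, J., Wang, F., and Wang, H. (2024), "Profiled transfer learning for high dimensional linear model," arXiv:2406.00701.

Shamir, O. (2014), "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NeurIPS*.

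Steinhardt, J. and Duchi, J. (2015), "Minimax rates for memory-bounded sparse linear regression," *COLT*.

Tripuraneni, N., Jin, C., and Jordan, M. I. (2021), "Provable meta-learning of linear representations," *ICML*.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Ye, F. and Fan, Y. (2026), "Optimal communication for distributed sparse histogram aggregation," arXiv:2611.04285.

## Appendix A. Some Useful Lemmas for Theorems 1 and 2

Suppose that $r=Xu+\varepsilon$ has $N$ rows, and $\|u\|$ is bounded. Then $X^\top r/N$ has mean $u$ and covariance
$$\{(1+\|u\|^2)I+uu^\top\}/N\preceq CI/N.\tag{A.1}$$
Its projection on a unit vector is an average of independent variables with bounded sub-exponential norm. For independent centered variables $y_l$ of this kind, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives
$$P\Big(\Big|\sum_la_ly_l\Big|>t\Big)\le2\exp\{-c\min(t^2/\|a\|^2,\ t/\|a\|_\infty)\}.$$

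Write $U=B-\hat B$, with columns $u^{(k)}$ and entries $u_{jk}$. By a union bound, with probability at least $1-1/p$,
$$\operatorname{supp}\hat\beta^{(k)}\subset\operatorname{supp}\beta^{(k)},\qquad\|u^{(k)}\|_\infty\le3A(L/n_k)^{1/2}\qquad\text{for all }k.\tag{A.2}$$
In Appendices A–C, we condition on the first parts of the sources and assume (A.2). The squared Frobenius norm of $U$ is then at most $9A^2c_0$, which is small. With $A_j=\{k:u_{jk}\ne0\}$,
$$\sum_j\|w_{A_j}\|^2\le s.\tag{A.3}$$

Posted numbers are clipped at $\pm p^C$ and rounded to multiples of $p^{-C}$. For large $C$, clipping has probability at most $1/p$, and rounding adds $O(1/n)$ to the squared errors below. We suppress both effects.

Deleting the $m$ largest entries of a vector $v$ leaves squared norm at most $\|v\|_1^2/(m+1)$. Hence, if $J_\delta$ indexes the $m_\delta$ largest entries of $\delta$,
$$\|\delta_{J_\delta^c}\|^2+m_\delta\lambda^2\le2\rho.\tag{A.4}$$

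**Lemma 1 (Final Fit).** *Let $M$ and $\beta^\circ=Mv+d$, with $\|d\|_0\le m$, be independent of target part 3. If $K+(m+1)L\le cn$, then with probability at least $0.99$,*
$$\|\mathrm{FIT}(M,m)-\beta\|^2\lesssim\|\beta^\circ-\beta\|^2+(K+mL)/n .$$

*Proof.* The vector $y=\mathrm{FIT}(M,m)-\beta^\circ$ lies in one of at most $p^m$ fixed subspaces $V$ of dimension at most $K+2m$. On each, the smallest singular value of $X$ is at least $\sqrt{N_0}-\sqrt{K+2m}-t$. The projection of $\varepsilon$ on $XV$ has norm at most $\sqrt{K+2m}+t$. Each of these standard Gaussian bounds fails with probability at most $e^{-t^2/2}$. Take $t^2=2mL+20$. The least squares inequality then gives
$$\tfrac12\sqrt{N_0}\|y\|\le\|Xy\|\le2(\sqrt{K+2m}+t)+2\|X(\beta-\beta^\circ)\|.$$
Markov's inequality bounds the last term. ∎

**Lemma 2 (Exceedance Probability).** *There is $c_2>0$ such that, with $t_{jk}=c_2\sqrt{Ln_k}\,|u_{jk}|$,*
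$$P(|Z_{jk}|>\tau)\ge Q\cosh t_{jk}.$$
*If $u_{jk}=0$, the probability equals $Q$.*

*Proof.* Put $\varrho=u_{jk}/(1+\|u^{(k)}\|^2)^{1/2}$ and $\sigma^2=1-\varrho^2$. Regressing $x_j$ on $r$ shows that $Z_{jk}$ has the law of $\varrho\chi+\sigma\xi$. Here $\chi^2$ is chi-squared with $N_k$ degrees of freedom, and $\xi$ is an independent standard normal variable. This proves the last claim.

Let $x=c\sqrt{N_k}|u_{jk}|$. By (A.2), we can choose $c\le1/2$ so that $x\le\tau/5$. The event $\chi^2\ge N_k/2$ has probability at least $1/2$, and on it $|\varrho|\chi/\sigma\ge x$. Write $Q(t)=P(|\xi|>t)$. The probability $P(|y+\xi|>t)$ increases with $|y|$, and
$$P(|x+\xi|>t)=e^{-x^2/2}E[\cosh(x\xi);|\xi|>t]\ge Q(t)e^{-x^2/2}\cosh(xt).$$
The normal hazard rate is at most $2t$ for $t\ge1$. Therefore $Q(\tau/\sigma)\ge Qe^{-2\varrho^2\tau^2}\ge Qe^{-x^2/2}$, since $L/N_k$ is small. It follows that
$$P(|Z_{jk}|>\tau)\ge Qe^{-x^2}\frac{1+\cosh(x\tau)}2=Qe^{-x^2}\cosh^2(x\tau/2).$$
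For $y\ge0$ we have $\log\cosh y\ge0.4(y^2\wedge y)$. As $\tau^2\ge10$ and $x\le\tau/5$, this gives $\cosh(x\tau/2)\ge e^{x^2}$. The probability is thus at least $Q\cosh(x\tau/2)$. ∎

**Lemma 3 (Screening).** *Let $J$ be fixed and $\mu\le K_*p^{-\kappa/2}/(2L)$. Let $\hat J=\mathrm{SCREEN}(J,\mu)$. Then:*

*(a) The expected number of bits is $O(L\{\mu|J|+Ks(\mu+1)\})$.*

*(b) $E|\hat J|\le1+s\mu/\{Q(1+\sqrt\mu)\}$.*

*(c) For $j\in J$, $\ P(j\notin\hat J)\sum_k\omega_k(\cosh t_{jk}-1)\lesssim\mu^{-1}+\mu^{-1/2}$.*

*(d) $E\sum_{j\in J\setminus\hat J}(Uw)_j^2\lesssim(sS/L)\log^2(1+\mu^{-1/4})$.*

*Proof.* We have $Q\ge e^{-\tau^2}=p^{-\kappa/2}$. Hence $i_*\mu/Q\le K_*$ and $i_*\psi_k\le1$. The count
$$\mathcal N_j(i)=\sum_k1\{V_{jk}\le i\psi_k,\ |Z_{jk}|>\tau\}$$
is a sum of independent Bernoulli variables. Write its mean as $i(\mu+g_j)$. Lemma 2 gives
$$\mu\sum_k\omega_k(\cosh t_{jk}-1)\le g_j\le\sum_{k\in A_j}\psi_k,\qquad\sum_jg_j\le s\mu/Q.\tag{A.5}$$

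*Step 1.* Call $j$ light if $g_j\le\Delta/2$, and heavy otherwise. There are at most $2s\mu/(Q\Delta)$ heavy coordinates. For light $j$, Bernstein's inequality for Bernoulli sums gives
$$P\{\mathcal N_j(i)>i(\mu+\Delta)\}\le\exp\Big(-\frac{i\Delta^2}{8\mu+16\Delta/3}\Big)\le e^{-i}.$$
Taking $i=i_*\ge L$ proves (b).

*Step 2.* If source $k$ reports a light $j$ in round $2i$, it did not contribute to $\mathcal N_j(i)$. The other sources alone must then have exceeded the threshold in round $i$. That event is independent of source $k$ and has probability at most $e^{-i}$. The expected number of reports on $j$ is therefore at most
$$(\mu+g_j)\Big(1+\sum_{i\ge1}ie^{-i}\Big)\le2(\mu+g_j).$$
For heavy $j$ it is at most $i_*(\mu+g_j)$. By (A.5) and $i_*\mu/Q\le K$, the total is at most $2\mu|J|+Ks(\mu+1)$. Each report takes $O(L)$ bits, and each source needs one end marker per round. This proves (a).

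*Step 3.* If $g_j\ge2\Delta$, Chebyshev's inequality, summed over the dyadic rounds, gives
$$P(j\notin\hat J)\le8(\mu+g_j)/g_j^2\lesssim\Delta/g_j.$$
Thus $g_jP(j\notin\hat J)\lesssim\Delta$ for every $j\in J$, and (A.5) yields (c).

*Step 4.* The function $f(x)=\cosh\sqrt x-1$ is convex and increasing, with $f(0)=0$. By Jensen's inequality and (c),
$$f\Big(P(j\notin\hat J)\sum_k\omega_kt_{jk}^2\Big)\le C(\mu^{-1}+\mu^{-1/2}).$$
For all $y>0$, $\operatorname{arccosh}\{1+C(y^4+y^2)\}\lesssim\log(1+y)$. The argument of $f$ is therefore at most $C\log^2(1+\mu^{-1/4})$. By the Cauchy–Schwarz inequality,
$$(Uw)_j^2\le\|w_{A_j}\|^2\frac S{c_2^2L}\sum_k\omega_kt_{jk}^2.\tag{A.6}$$
Summing over $j$ and using (A.3) proves (d). ∎

**Lemma 4 (Pilot Weights).** *Under (C3), $\|\hat w-w\|^2\lesssim K/n$ with probability at least $0.98$.*

*Proof.* Fix unit vectors $x,y\in\mathbb R^K$. By Bernstein's inequality, $|x^\top\hat B^\top(\bar U-U)y|\le0.01$ except with probability $2e^{-cn}$. Take a union over two $1/4$-nets, each of size at most $9^K$. With probability at least $0.99$, the operator norm of $\hat B^\top(\bar U-U)$ is then at most $0.02$. Since $\hat B^\top B=B^\top B-U^\top B$, the smallest singular value of $\Gamma$ is at least $1/4$ on this event.

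Using $B^\top\delta=0$, we have
$$\Gamma(\hat w-w)=\hat B^\top(X^\top Y/N_0-\beta)-\hat B^\top(\bar U-U)w-U^\top\delta .$$
By (A.1) and the independence of the sources, the first two terms have expected squared norm $O(K/n)$. By (A.2) and (C3), $\|U^\top\delta\|^2\lesssim h^2SL\le K/n$. Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 1

Under (A.2), Step 1 uses $O(KsL)$ bits. Let $\mathcal K=\{k:|w_k|\sqrt{n/n_k}>1\}$, so that $|\mathcal K|\le H$. Write $Uw=v+v'$, where $v=\sum_{k\in\mathcal K}w_ku^{(k)}$. By (A.2) and the definition of $H$,
$$\|v\|_0\le s|\mathcal K|,\qquad\|v'\|_1\lesssim s\lambda H,\qquad\|v'\|\lesssim\sqrt s\,\lambda H .$$

If $H<1$, then $v=0$ and $\|v'\|^2\lesssim\phi_0$. If $H\ge1$, deleting the $\lfloor sH\rfloor$ largest entries of $v'$ leaves squared norm $O(s\lambda^2H)=O(\phi_0)$. In both cases, $Uw$ is within squared distance $O(\phi_0)$ of an $m_H$-sparse vector.

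Also, $m_H\lambda^2\le2\phi_0\le2c_0$. Since $\beta=\hat Bw+Uw+\delta$, the theorem follows from (A.4) and Lemma 1. ∎

## Appendix C. Proof of Theorem 2

Put $G=pL/T$, $\nu=nS/L$ and $G'=\nu G=nSp/T$. Then
$$\phi_1=\frac{sS}L\log^2(1+G^{1/4}),\qquad\phi_2=\frac{sS}L\nu^{-1/2}\log^{3/2}(1+G'^{1/3}).\tag{C.1}$$

*Step 1 (reduction).* Let $y=(B-\tilde B)w$. In Lemma 1, take $\beta^\circ=\tilde Bw+(y+\delta)_{J_\delta}$. By (A.4), it suffices to bound $E\|y_{J_\delta^c}\|^2$ and to show that the expected number of bits is at most $T/100$. Markov's inequality then keeps the total failure probability below $1/4$.

Off $\hat J$, we have $y_j=(Uw)_j$. The third parts of the sources are independent of $\hat J$. Given $\hat J$, each $y_j$ with $j\in\hat J$ is therefore centered, with variance at most $C/\min_kn_k=CS/K_*$. Let $\mu$ be the largest intensity used, and suppose that it satisfies the condition of Lemma 3. Part (b) of that lemma and $\mu/Q\le K_*/L$ give
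$$E\|y_{\hat J}\|^2\lesssim\frac1n+\frac{sS}{L(1+\sqrt\mu)}\lesssim\frac1n+\frac{sS}L\log^2(1+\mu^{-1/4}).\tag{C.2}$$
The expected cost of Step 4 of the algorithm is
$$O(KL\,E|\hat J|)=O(KL+\mu Lp^{1-\kappa/2}).\tag{C.3}$$

*Step 2 (the plain version).* The intensity $\mu_1$ satisfies the condition of Lemma 3, because $T\le K_*p^{1-\kappa}$. By Lemma 3(a) and (C.3), the expected cost is $O(KsL+c_1T)$. This is at most $T/200$ for small $c_1$ and large $C_0$. Lemma 3(d) and (C.2) yield $\mathcal R(T)\lesssim\phi_1+\rho$.

*Step 3 (cases that need no guidance).* It remains to prove $\mathcal R(T)\lesssim\phi_2+\rho$. This already follows from Step 2 or Theorem 1 in four cases.

- If $G'\le e$, then $\log^2(1+G^{1/4})\le\nu^{-1/2}G'^{1/2}$, so $\phi_1\lesssim\phi_2$.
- If $e<G'\le\nu^{-1/2}$, then $\log^2(1+G^{1/4})\le\log^2(1+\nu^{-3/8})\lesssim\nu^{-1/2}$, so $\phi_1\lesssim\phi_2$.
- If $G'\ge p^{\kappa/2}$, then $\phi_0\le sL\sqrt{S/n}\lesssim\phi_2$.
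- If $K\ge sLnS$, then $\phi_0\le sSL\le\rho$.

We can now also verify the claim in Case 2 of Section 3.2. Suppose that $nS\le1$ and that the first two cases fail. Then $G\le G'^3$ and $\log G'\le L\le1/\nu$, so again $\phi_1\lesssim\phi_2$.

For the rest of the proof, assume that none of the four cases holds, and use the guided version. Put $\ell=\log G'>1$.

*Step 4 (cost of the guided version).* We now have $nS\,p^{1-\kappa/2}<T\le K_*p^{1-\kappa}$. Hence $\mu_2$ satisfies the condition of Lemma 3, and $\mu_1\le\mu_2$. Posting the pilot matrix costs $O(K^2L)$ bits, and
$$K^2L\le KsL^2\,nS\le L^2p^{-\kappa/2}T.$$

Condition on the pilot data, and assume the conclusion of Lemma 4. The mean of $\zeta$ is
$$b=Uw+\hat B(w-\hat w)+\delta.$$
It has bounded norm and at most $Ks+s_\delta$ nonzero entries. If $b_j=0$, Bernstein's inequality gives $P(j\in J_0)\le2e^{-\ell}$. Thus
$$E|J_0|\le2p/G'+p^{1-\kappa}\le3T/(nS).$$
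The set $J_0$ is independent of the screening data. By Lemma 3(a) and (C.3), the total expected cost is at most $T/100$.

*Step 5 (error of the guided version).* By (C.2) and Lemma 3(d), the coordinates in $\hat J\cup J_0$ contribute at most
$$C\{1/n+(sS/L)\mu_2^{-1/2}\}\lesssim\phi_2+\rho.$$

For the other coordinates, write $U=U'+U''$, where $U'$ keeps the entries with $t_{jk}\le4\ell$. For $t>4\ell$, we have $t^2\le12e^{-2\ell}(\cosh t-1)$. Apply (A.6) to $U''$, and then Lemma 3(c) with $\mu_1=c_1/G$. This gives
$$E\sum_{j\notin\hat J_1}(U''w)_j^2\lesssim\frac{sS}L\cdot\frac{G+\sqrt G}{G'^2}\lesssim\frac{sS}L\nu^{-1/2}\lesssim\phi_2,\tag{C.4}$$
where we used $G'\ge1\vee\nu^{-1/2}$.

Let $x=U'w$. Then
$$\|x\|_1\lesssim s\ell\sum_k|w_k|(Ln_k)^{-1/2}\le s\ell\sqrt{S/L}.$$
Suppose that $|x_j|>4\eta$ and $|x_j|>2|b_j-x_j|$. Then $j\notin J_0$ forces $|\zeta_j-b_j|\ge|x_j|/4$. By (A.1), this has probability at most $C/(nx_j^2)$. Since $\eta\ge n^{-1/2}$, we conclude that for every $j$,
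$$x_j^2P(j\notin J_0)\le C\eta|x_j|+4(b_j-x_j)^2 .$$
The sets $J_0$ and $\hat J_1$ are independent, so
$$E\sum_{j\notin J_0\cup\hat J_1\cup J_\delta}x_j^2\lesssim\eta\|x\|_1+E\sum_{j\notin\hat J_1\cup J_\delta}(b_j-x_j)^2 .$$
The first term is $O(s\ell^{3/2}\sqrt{S/(nL)})=O(\phi_2)$. The second is $O(\phi_2+\rho)$ by (C.4), Lemma 4 and (A.4). Together with (C.4), this bounds the remaining coordinates of $y_{J_\delta^c}$. ∎

## Appendix D. Some Useful Lemmas for Theorem 3

We use the Gaussian transport inequality (Bobkov and Götze, 1999). If $f$ is $a$-Lipschitz on $\mathbb R^N$ and $\gamma=N(0,I_N)$, then every probability measure $P$ satisfies
$$(E_Pf-E_\gamma f)^2\le2a^2\,\mathrm{KL}(P\|\gamma).\tag{D.1}$$
We write $\varphi_v$ for the density of $N(0,vI_N)$, and $\mathrm I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

**Lemma 5 (Information in One Column).** *Let $N\ge50L$, $1\le z\le L$, $N\alpha^2\le z^2/L$ and $\pi\in[0,1]$. Let $x\sim N(0,I_N)$, and let $r$ be independent of $x$ with density $(1-\pi)\varphi_1+\pi\varphi_{1+\alpha^2}$. Define*
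$$F(x,r)=\frac{(1-\pi)\varphi_1(r)+\pi\varphi_1(r-\alpha x)}{(1-\pi)\varphi_1(r)+\pi\varphi_{1+\alpha^2}(r)}.$$
*Then every random element $M$ on the same probability space satisfies*
$$E\big[\{E(F-1\mid r,M)\}^2\big]\le64\pi^2e^{34z}\,\mathrm I(x;M\mid r)/L+4p^{-5}.$$

*Proof.* Write $F-1=\pi(r)(R-1)$, where
$$R=\frac{\varphi_1(r-\alpha x)}{\varphi_{1+\alpha^2}(r)},\qquad\pi(r)=\frac{\pi\varphi_{1+\alpha^2}(r)}{(1-\pi)\varphi_1(r)+\pi\varphi_{1+\alpha^2}(r)}.$$
Note that $E(R\mid r)=1$. Let $E'$ denote expectation when $r$ has density $\varphi_{1+\alpha^2}$ and remains independent of $x$. For every $g(x,r)\ge0$,
$$E[\pi(r)^2g]\le E[\pi(r)g]\le E'g.\tag{D.2}$$
Put $a=e^{14z}$, and split $R=(R\wedge a)+(R-a)_+$. We center each part by its conditional mean given $r$, and bound the two contributions separately.

*Step 1 (the large part).* Let $\varrho^2=\alpha^2/(1+\alpha^2)$. For $m\ge2$ with $m^2\alpha^2\le1/2$, a Gaussian integral gives
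$$E'R^m=\big[(1-\varrho^2)^{m-1}\{1-(m-1)^2\varrho^2\}\big]^{-N/2}\le e^{m^2N\alpha^2}.$$
Take $m=2+L/z\le3L/z$. Then
$$E'(R-a)_+^2\le a^{2-m}e^{9L}=p^{-5}.$$
By Jensen's inequality and (D.2), this part contributes at most $p^{-5}$.

*Step 2 (atypical residuals).* Call $r$ typical if $\|r\|^2\le4N(1+\alpha^2)$. Under $E'$, this fails with probability at most $e^{-0.8N}\le p^{-40}$. By (D.2), the truncated part contributes at most $a^2p^{-40}\le p^{-5}$ on atypical $r$.

*Step 3 (typical residuals).* For typical $r$, we have $\varphi_{1+\alpha^2}(r)/\varphi_1(r)\le e^{2N\alpha^2}\le e^{2z}$. Hence $\pi(r)\le\pi e^{2z}$. Moreover, $R=\exp\{(y_0^2-y^2)/2\}$, where
$$y=\|r-\alpha x\|,\qquad y_0^2=\frac{\|r\|^2}{1+\alpha^2}+N\log(1+\alpha^2)\le5N.$$
Thus $\|\nabla_xR\|=|\alpha|yR$. If $R\le a$ and $y\le y_0$, then $yR\le ay_0$. If $y>y_0$, then $y\le y_0+(y^2-y_0^2)^{1/2}$ gives $yR\le y_0+1$. So $R\wedge a$ is Lipschitz in $x$ with constant at most $4a|\alpha|\sqrt N$.

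Apply (D.1) to the conditional law of $x$ given $(r,M)$, and take expectations. The contribution is at most
$$32\pi^2e^{4z}a^2(z^2/L)\,\mathrm I(x;M\mid r).$$
The lemma follows from $z^2\le e^{2z}$ and $(u+v)^2\le2u^2+2v^2$. ∎

**Lemma 6 (A Hidden Coordinate).** *Let $j$ be uniform on a set $\mathcal J\subset[p]$ with $|\mathcal J|\ge p/2$. Independently of $j$, let $\xi_1,\dots,\xi_K$ be independent Bernoulli variables with means at most $\pi$. For fixed vectors $\gamma^{(0)},\dots,\gamma^{(K)}$, suppose that source $k$ has coefficient $\gamma^{(k)}+\xi_k\alpha_ke_j$ and the target has coefficient $\gamma^{(0)}+\alpha_0e_j$. Assume that*
$$1\le z\le\kappa L/2,\qquad\max_{k\ge1}n_k\alpha_k^2\le z^2/L,\qquad n\alpha_0^2\le z,\qquad\pi^2e^{36z}T\le c_*pL,\tag{D.3}$$
*where $c_*$ is a small absolute constant. Then every list $\hat{\mathcal S}$ of at most $2p^{1-\kappa}$ indices produced by a $T$-bit protocol satisfies $P(j\in\hat{\mathcal S})\le0.03$.*

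*Proof.* We may fix the random seed and pad the transcript $\Pi$ to a fixed length of at most $T$.

*Step 1 (a reference law).* Replace the response of party $k$ by $r_k=Y-X\gamma^{(k)}$, using the whole sample. Let $P_j$ be the law of all the data given $j$. Let $P_0$ give each $r_k$ the same marginal law, which does not depend on $j$, but make all residuals and design columns independent. Then
$$\frac{dP_j}{dP_0}=\prod_{k=0}^KF_{jk}.$$
Here $F_{jk}$ is the function in Lemma 5, with the parameters of party $k$, evaluated at its $j$th column $x_{jk}$ and at $r_k$. For the target, the Bernoulli mean is one.

Let $\mathcal D$ be the target data. Given $\mathcal D$, the source samples that produce a specified transcript form a product set. The sources therefore remain independent under $P_0$ given $(\Pi,\mathcal D)$. Consequently, the likelihood ratio of $(\Pi,\mathcal D)$ is $F_{j0}\Lambda_j$, where
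$$\Lambda_j=\prod_{k=1}^K(1+y_{jk}),\qquad y_{jk}=E_0(F_{jk}-1\mid\Pi,\mathcal D).$$
The same conditional independence gives $E_0\Lambda_j=1$. For $k\ne l$, it also gives
$$E_0(y_{jk}y_{jl})=E_0\{(F_{jk}-1)(F_{jl}-1)\}=0.$$

*Step 2 (the transcript ratio is close to one).* For any numbers $y_k\ge-1$,
$$1-\prod_k(1+y_k)\le\Big|\sum_ky_k\Big|+4\sum_ky_k^2 .$$
This is trivial if $\sum_ky_k^2\ge1/4$. Otherwise it follows from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Put $v_j=\sum_kE_0y_{jk}^2$. By the orthogonality in Step 1,
$$E_0(\Lambda_j-1)_+=E_0(1-\Lambda_j)_+\le\sqrt{v_j}+4v_j.\tag{D.4}$$

Under $P_0$, the source columns are independent of one another and of $(\mathcal D,r_1,\dots,r_K)$. Hence
$$\sum_{j}\sum_{k\ge1}\mathrm I(x_{jk};\Pi\mid\mathcal D,r_1,\dots,r_K)\le T.$$
Apply Jensen's inequality and Lemma 5 with $M=(\Pi,\mathcal D,(r_l)_{l\ne k})$. The average $\bar v$ of $v_j$ over $\mathcal J$ satisfies
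$$\bar v\le\frac{128\pi^2e^{34z}T}{pL}+4Kp^{-5}\le e^{-2z}(128c_*+4p^{-2}).\tag{D.5}$$

*Step 3 (the target data).* Let $a_0=100e^z$. Since $E_0F_{j0}^2=(1+\alpha_0^2)^n\le e^z$, we have $P_j(F_{j0}>a_0)\le0.01$. Therefore
$$P_j(j\in\hat{\mathcal S})\le0.01+a_0P_0(j\in\hat{\mathcal S})+a_0E_0(\Lambda_j-1)_+ .$$
Now average over $j$. The second term is at most $400p^{-\kappa/2}\le0.01$. By (D.4), the third is at most $a_0(\sqrt{\bar v}+4\bar v)$. By (D.5), this is at most $0.01$ for small $c_*$ and large $p$. ∎

**Lemma 7 (From Lists to Estimation).** *Suppose that $\beta$ has at most $q$ nonzero entries with index above $K$. Let $\hat{\mathcal S}$ index the $2q$ largest values of $|\hat\beta_j|$ with $j>K$. If at least $q/2$ indices $j>K$ outside $\hat{\mathcal S}$ have $|\beta_j|\ge\alpha$, then $\|\hat\beta-\beta\|^2\ge q\alpha^2/8$.*

*Proof.* If all listed entries have $|\hat\beta_j|\ge\alpha/2$, then at least $q$ zero entries of $\beta$ are estimated with error at least $\alpha/2$. Otherwise, every unlisted index above $K$ has $|\hat\beta_j|<\alpha/2$, and each missed entry has error at least $\alpha/2$. ∎

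## Appendix E. Proof of Theorem 3

It suffices to prove the bound for each term separately. In Steps 1–3, we draw distinct locations $j_1,\dots,j_q$ uniformly from $\{K+1,\dots,p\}$, with $q\le p^{1-\kappa}$. Given the other locations, each $j_i$ is uniform on at least $p/2$ indices.

Source $k$ has coefficient $e_k$ plus at most $s-1$ entries at these locations, each of size at most $(L/n_k)^{1/2}$. Thus $B^\top B-I_K$ is positive semidefinite, with trace at most $sSL\le1$. So the eigenvalue condition in $\Theta$ holds. The list $\hat{\mathcal S}$ is always the one in Lemma 7.

*Step 1 (the term $\phi_0$).* Take $\delta=0$. Choose $w\ge0$ attaining $H$, and put $a_k=1\wedge w_k\sqrt{n/n_k}$. If $H\le2$, place all sources with $a_k>0$ in one group. If $H>2$, greedily form disjoint groups of such sources with $\sum a_k\in[1,2]$ in each group. This produces at least $(H-1)/2\ge H/4$ groups.

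Give each group $s-1$ locations of its own. At each of them, a source $k$ in the group has coefficient
$$\alpha_k=c_3\lambda a_k/w_k,\qquad c_3=\kappa/100.$$
The target coefficient there lies between $c_3\lambda(H\wedge1)$ and $2c_3\lambda$.

With $z=c_3L$ and $\pi=1$, condition (D.3) holds for $T\le p^{1-\kappa/2}$. Conditioning on the other locations and applying Lemma 6 gives $P(j_i\in\hat{\mathcal S})\le0.03$. By Markov's inequality, at least half of the locations are missed with probability at least $0.9$. On that event, Lemma 7 gives loss at least a constant times
$$s(H\vee1)\lambda^2(H\wedge1)^2=\phi_0 .$$

*Step 2 (the term $\phi_1\wedge\phi_2$).* Recall $G$ and $\nu$ from Appendix C. Put $\bar G=G(1\vee\nu)$, and define
$$z=1+10^{-5}\kappa\log(1+\bar G),\qquad D=\Big\lceil\max\{\nu z,\ e^{36z}/(c_*G)\}^{1/2}\Big\rceil .$$

*Step 2.1 (sizes of the parameters).* By (C3), $\nu\le K_*/L^2$. By the range of $T$, we have $G\le pL$ and $1/G\le K_*p^{-\kappa}$. Hence $z\le10^{-4}\kappa L$ and $\nu z\le K_*/L$. Also $e^{36z}\le e^{36}(1+\bar G)^{1/2}$, and
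$$\frac{(1+\bar G)^{1/2}}G\le\frac1G+\frac1{\sqrt G}+\sqrt{\frac\nu G}\le3K_*p^{-\kappa/2}.$$
These bounds give
$$D=1\quad\text{or}\quad D^2\le4K_*/L.\tag{E.1}$$
Using $(1+\bar G)/G\le G^{-1}+1+\nu$, we also obtain
$$D\lesssim1+\sqrt{\nu z}+G^{-1/2}.\tag{E.2}$$

*Step 2.2 (the prior).* Take $\delta=0$, $w_k=\sqrt{\omega_k}$ and $q=(s-1)D$. By (E.1), $q\le Ks$. Divide the labels $1,\dots,q$ into $s-1$ blocks of size $D$.

Independently for each block, each source chooses uniformly among $2D-1$ options: the $D$ labels in the block and $D-1$ blanks. Let $\xi_{ik}$ indicate that source $k$ chose label $i$. Its coefficient at $j_i$ is $\xi_{ik}\alpha_k$, where $\alpha_k=z(Ln_k)^{-1/2}$. Every source is then $s$-sparse, and
$$\beta_{j_i}=z\sqrt{S/L}\sum_k\omega_k\xi_{ik},\qquad\alpha_0:=E\beta_{j_i}=\frac{z\sqrt{S/L}}{2D-1}.$$
We have $n\alpha_0^2\le\nu z^2/D^2\le z$. If $D=1$, then $\beta_{j_i}$ is constant. Otherwise (E.1) gives
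$$\operatorname{var}(\beta_{j_i})\le\alpha_0^2(2D-1)/K_*\le4\alpha_0^2/L.$$
In both cases, $P(\beta_{j_i}<\alpha_0/2)\le16/L\le0.01$.

*Step 2.3 (each location stays hidden).* Fix $i$. Modify the experiment by generating the target data with $\alpha_0$ in place of $\beta_{j_i}$. Consider the joint laws of all latent variables and data in the two experiments. Their Kullback–Leibler divergence is
$$n\operatorname{var}(\beta_{j_i})/2\le2z/L\le2\times10^{-4}.$$
By Pinsker's inequality, their total variation distance is at most $0.01$.

In the modified experiment, condition on $j_{i'}$ and $\xi_{i'k}$ for all $i'\ne i$ and all $k$. The variables $\xi_{ik}$ are then independent of one another and of $j_i$, each with mean $0$ or $1/D$. By the choice of $D$, condition (D.3) holds with $\pi=1/D$. Lemma 6 therefore gives $P(j_i\in\hat{\mathcal S})\le0.04$ in the original experiment.

*Step 2.4 (the loss).* For each $i$, the probability that $j_i$ is listed or $\beta_{j_i}<\alpha_0/2$ is at most $0.05$. With probability at least $0.9$, neither event occurs for at least $q/2$ labels. By Lemma 7 and (E.2), the loss is then at least
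$$\frac{q\alpha_0^2}{32}\gtrsim\frac{sS}L\cdot\frac{z^2}D\gtrsim\frac{sS}L\min\{z^2,\ G^{1/2},\ \nu^{-1/2}z^{3/2}\}.$$
Now $z^2\wedge G^{1/2}\gtrsim\log^2(1+G^{1/4})$ and $z\gtrsim\log\{1+(\nu G)^{1/3}\}$. By (C.1), the loss is at least a constant times $\phi_1\wedge\phi_2$.

*Step 3 (the residual term).* We may assume $s_\delta\ge1$ and $h>0$. Take $B=(e_1,\dots,e_K)$, $w=0$ and $q=m_\delta\vee1$. Let $\delta$ equal $c_3(\lambda\wedge h)$ at the $q$ locations and zero elsewhere. This parameter lies in $\Theta$. Lemma 6 applies with $z=c_3L$ and $\pi=0$, for every $T$. As in Step 1, with probability at least $0.9$ the loss is at least a constant times
$$q(\lambda\wedge h)^2\asymp s_\delta\lambda^2\wedge h\lambda\wedge h^2.$$

*Step 4 (the term $K/n$).* Keep the same $B$, take $\delta=0$, and draw $w$ uniformly from $\{\pm0.1n^{-1/2}\}^K$. Changing one sign changes the law of the data by Kullback–Leibler divergence $0.02$, and hence by total variation at most $0.1$. Each sign is therefore misidentified with probability at least $0.45$.

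It follows that more than $K/10$ signs are wrong with probability at least $0.35/0.9>1/4$. On that event the loss is at least $10^{-3}K/n$. This completes the proof. ∎
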